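# Minimax Rates for Heterogeneous Sufficient Dimension Reduction and the Exponential Cost of Polynomial Fitting Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The mixture of principal fitted components (mixPFC) model assigns a dimension reduction subspace to each latent cluster. We determine the minimax error for these subspaces in the sparse two-cluster model with zero intercepts and identity noise covariance. The result covers every fixed design and is sharp up to factors polynomial in a bound on the design and the parameters. One-dimensional subspaces are always estimable at the usual sparse rate. In higher dimensions the rate has four terms, governed by the imbalance of the clusters and by how small a product of two fitting functions can be. For polynomial fitting functions of degree $m$, responses spread over an interval, equal weights and two-dimensional subspaces in a fixed ambient dimension, the sample size needed for a small constant error is $(106.16\ldots)^m$, up to powers of $m$. With $K$ clusters, error of order $1/K$ can require $\exp(cm\sqrt K)$ observations. We also show that the existing convergence guarantee for mixPFC needs an additional assumption.

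## 1. Introduction

Principal fitted components (Cook & Forzani, 2008) estimates a sufficient reduction of a predictor $X\in\mathbb R^p$ by regressing $X$ on $q$ fitting functions of the response $Y$. Yan, Zhang & Mai (2025), henceforth YZM, extend it to latent clusters, each with its own subspace. For two clusters and $s$ active variables, they state that a suitably initialized EM algorithm has error of order
$$\sqrt{sq^3(\log n)^2\log p/n}.\tag{1}$$
They assume that the fitting functions are bounded above and below in norm and have a well-conditioned Gram matrix. They recommend polynomials or splines. We ask how far (1) can be improved.

The answer depends on a difficulty that is absent with one cluster. The two cluster means are curves indexed by $Y$. The curves may be far apart for small and for large $Y$, yet nearly coincide in between. The data then reveal two left branches and two right branches, but say little about which belong together. Different pairings span different subspaces.

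The exact form of this ambiguity is known in mixtures of regressions (Hennig, 2000; Grün & Leisch, 2008). Aragam & Yang (2023) use it to rule out uniform consistency for nonparametric regression curves with equal weights. We determine its finite-sample cost in mixPFC, including for designs under which the model is identifiable.

**Contributions.** All results concern fixed responses, zero intercepts and identity noise covariance.

- **Minimax Rate for Every Design:** For two clusters we give upper and lower bounds that match in the sample size, dimension, sparsity, imbalance and one design constant $\omega$ (Theorem 4.1). They differ by a power of a bound $H$ on the design and parameters. Our estimator needs no initialization, but uses exhaustive search.

- **Exponential Cost of Polynomials:** For polynomials of degree $m$ and well-spread responses, we find the exact exponential order of $\omega$ (Theorem 4.2). For equal weights and subspaces of dimension at least two, no polynomial in $q$ can take the place of $q^3$ in (1) uniformly over the model.

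- **More Clusters:** For $K$ equally likely clusters with distinct two-dimensional subspaces, the exponent in our lower bound is multiplied by $\lfloor\sqrt{K/2}\rfloor$ (Theorem 4.3).

## 2. The Model and Its Overlap Constant

The responses $Y_1,\dots,Y_n$ are fixed and $f_i=f(Y_i)\in\mathbb R^q$. We observe
$$X_i=\Gamma_{W_i}f_i+Z_i,\qquad \Pr(W_i=w)=\pi_w,\qquad Z_i\sim N(0,I_p),\tag{2}$$
where all $W_i\in\{1,\dots,K\}$ and $Z_i$ are independent and unobserved. The targets are the column spaces $\mathcal S_w$ of $\Gamma_w\in\mathbb R^{p\times q}$. With $K=2$, this is the model analyzed in Section 4 of YZM. We take $K=2$ except in Theorem 4.3.

Let $|\cdot|$ be the Euclidean norm of a vector, matrix or tensor. For a sequence $h=(h_i)$, put $\|h\|_n^2=n^{-1}\sum_i|h_i|^2$. A change of basis for $f$ leaves $\mathcal S_w$ unchanged, so we normalize $n^{-1}\sum_if_if_i^T=I_q$. The *overlap constant* of the design is
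$$\omega=\min_{|a|=|b|=1}\ \frac1n\sum_{i=1}^n(a^Tf_i)^2(b^Tf_i)^2 .\tag{3}$$
It is small when two functions in the span of $f$ have nearly disjoint supports. Up to normalization it is the constant $a_0$ of real phase retrieval (Balan & Wang, 2015, Theorem 2.1). Its positivity is the complement property of Balan, Casazza & Edidin (2006).

## 3. Projected Moment Algorithm

For $\theta=(\pi_1,\Gamma_1,\Gamma_2)$, define the moment sequences
$$m_j(\theta)_i=\sum_w\pi_w(\Gamma_wf_i)^{\otimes j}.$$
They are the expectations of $T_j(X_i)$, where $T_1(x)=x$, $T_2(x)=x^{\otimes2}-I$ and $T_3(x)=x^{\otimes3}-3\,\mathrm{sym}(x\otimes I)$.

Split the indices into the sets $I_1,I_2$ of Lemma E.1, which depend only on the design. Write $\|h\|_{(l)}^2=(2/n)\sum_{i\in I_l}|h_i|^2$. The parameter space $\Theta$ and the bound $H$ are defined in Section 4.1.

**Algorithm 1.**

1. Let $\hat\theta$ minimize $\sum_{j\le2}\|T_j(X)-m_j(\theta')\|_{(1)}^2$ over $\theta'\in\Theta$.
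2. Let $U$ be the sum of the column spaces of $\hat\Gamma_1$ and $\hat\Gamma_2$, and let $P$ be the projection onto $U$.
3. In orthonormal coordinates on $U$, let $\tilde\theta$ minimize $\sum_{j\le3}\|T_j(PX)-m_j(\theta')\|_{(2)}^2$. Here the weights are at least $1/H$, and the matrices have columns in $U$, rank $d$ and nonzero singular values in $[1/(2H),H]$.
4. Output the column spaces of $\tilde\Gamma_1$ and $\tilde\Gamma_2$.

The strategy of projecting first and then fitting moments is taken from Doss et al. (2023).

## 4. Theory

### 4.1. Preliminary

Fix $H\ge10$. The space $\Theta$ consists of the parameters such that

- $\pi_1,\pi_2\ge1/H$ and $|\Gamma_1-\Gamma_2|\ge1/H$;
- each $\Gamma_w$ has rank $d$, at most $s$ nonzero rows, and nonzero singular values in $[1/H,H]$.

For $0\le\alpha\le1-2/H$, let $\Theta_\alpha$ be the subset with $|\pi_1-\pi_2|=\alpha$.

We use the distance $\mathcal D(\mathcal S,\mathcal S')=|P_{\mathcal S}-P_{\mathcal S'}|/\sqrt{2d}$. The loss $L$ is $\max_w\mathcal D(\hat{\mathcal S}_w,\mathcal S_w)$, minimized over relabelings of the clusters. Put
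$$R_\alpha=\inf_{\hat{\mathcal S}}\sup_{\theta\in\Theta_\alpha}\mathrm E_\theta L,\qquad k=s\log(ep/s).$$
We write $a\wedge b=\min(a,b)$ and $1/0=\infty$.

### 4.2. Main Results

We use the following conditions.

**(A1)** $n^{-1}\sum_if_if_i^T=I_q$ and $\max_i|f_i|\le H$.

**(A2)** $1\le d\le q$ and $2d+2\le s\le p$.

**(A3)** The coordinates of $f$ are a normalized basis of a space $\mathcal V$ of codimension at most one in the polynomials of degree at most $m$, where $m\ge2$. All $Y_i$ lie in $[-1,1]$. Every subinterval of length $1/(8m^2)$ contains at least $c_0n/m^2$ of them, for a constant $c_0\in(0,1)$.

Condition (A1) implies $q\le H^2$ and $\omega\le H^2$. Condition (A2) leaves room for the subspaces to vary. Condition (A3) is used only for polynomials. It allows the full space, the basis $y,\dots,y^m$, and the centered version of that basis. Equally spaced responses satisfy it once $n$ exceeds a constant multiple of $m^2$.

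**Theorem 4.1.** *Assume (A1) and (A2). Let $r=1\wedge\sqrt{k/n}$ if $d=1$. If $d\ge2$, let*
$$r=1\wedge\Bigg\{\underbrace{\Big[\frac1{(n\omega)^{1/2}}\wedge\frac1{(n\alpha^2)^{1/6}}\Big]}_{\text{pairing error}}+\underbrace{\Big[\Big(\frac k{n\omega}\Big)^{1/2}\wedge\Big(\frac kn\Big)^{1/4}\Big]}_{\text{direction error}}\Bigg\}.\tag{4}$$
*There is an absolute constant $C$ such that*
$$H^{-C}r\le R_\alpha\le H^Cr.$$
*Algorithm 1 attains the upper bound without knowing $\alpha$. The lower bound holds even if the weights are known.*

Suppose that $H$ is fixed and $\omega$ is bounded below. The rate is then $1\wedge\sqrt{s\log(ep/s)/n}$. So the factor $\log n$ in (1) can be removed, $\log p$ can be replaced by $\log(ep/s)$, and nothing further is possible in $n,p,s$.

When $\omega$ is small, the branches can be paired through the overlap of the fitting functions or through their unequal weights. The pairing error is the better of these two options. The direction error is the cost of finding, among $p$ variables, the direction in which two nearby branches differ.

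The exponents $1/6$ and $1/4$ occur for two-component Gaussian mixtures without separation, where Doss et al. (2023) obtain the Wasserstein rate $n^{-1/6}+(p/n)^{1/4}$. In (4) they occur although $\Gamma_1$ and $\Gamma_2$ are separated, and the theorem locates the transition to the parametric rate.

Let $G_0=\sum_{j\ge0}(-1)^j(2j+1)^{-2}$ be Catalan's constant, and put
$$\Lambda=e^{16G_0/\pi}=106.16\ldots$$

**Theorem 4.2.** *Under (A3), $\max_i|f_i|\le2m/\sqrt{c_0}$ and*
$$m^{-C}\Lambda^{-m}\le\omega\le m^C\Lambda^{-m},$$
*where $C$ depends only on $c_0$. Consequently, if (A1) and (A2) also hold, $d\ge2$ and $H$ is at most a fixed power of $m$, then up to powers of $m$ the risk $R_0$ equals*
$$1\wedge\Big\{(\Lambda^m/n)^{1/2}+\big[(\Lambda^mk/n)^{1/2}\wedge(k/n)^{1/4}\big]\Big\}.$$

The estimate of $\omega$ rests on Kneser's (1934) inequality for products of polynomials. The number $\Lambda^{1/4}=3.2099\ldots$ is the classical constant of that inequality; see Pritsker (2001).

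For $k\le\Lambda^m$ there are four regimes, up to powers of $m$:

| Sample size | Minimax risk |
|---|---|
| $n\le\Lambda^m$ | $1$ |
| $\Lambda^m\le n\le\Lambda^{2m}/k$ | $(\Lambda^m/n)^{1/2}$ |
| $\Lambda^{2m}/k\le n\le\Lambda^{2m}k$ | $(k/n)^{1/4}$ |
| $n\ge\Lambda^{2m}k$ | $(\Lambda^mk/n)^{1/2}$ |

The last theorem gives an error bound that does not shrink with $m$, and allows any number of clusters.

**Theorem 4.3.** *Assume (A3) with $\mathcal V$ the full polynomial space. There are constants $C,m_0$, depending only on $c_0$, such that the following holds for all $m\ge m_0$, $K\ge2$ and $p\ge4$. There are two models (2), each with $K$ clusters of weight $1/K$, four active variables and $d=2$, such that:*

1. *All nonzero singular values of the $\Gamma_w$ lie in $[1/2,Cm]$.*
2. *Within each model, $|\Gamma_w-\Gamma_{w'}|$ and $\mathcal D(\mathcal S_w,\mathcal S_{w'})$ are at least $1/(9K)$ for $w\ne w'$.*
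3. *If $n\le(\Lambda^m/m^C)^{\lfloor\sqrt{K/2}\rfloor}$, every estimator has $\mathrm EL\ge1/(36K)$ under one of the two models.*

For $K=2$ both models belong to $\Theta_0$, with $H$ of order $m$. An expected error below $1/72$ therefore requires $\Lambda^m/m^C$ observations. By Theorem 4.2, $m^C(\Lambda^m+k)$ observations suffice, so the base $\Lambda$ is exact. The lower bounds of Moitra & Valiant (2010) and Diakonikolas & Kane (2020) become large as the number of components grows. Ours is already exponential with two well-separated coefficient matrices.

## 5. Examples

### 5.1. Slices and Splines

Indicators of two slices have disjoint supports. So do $(y-c)_+^j$ and $(c-y)_+^j$, which belong to the space of splines of degree $j$ with a knot at $c$. In both cases $\omega=0$. For $d\ge2$ the minimax rate is therefore
$$1\wedge\{(n\alpha^2)^{-1/6}+(k/n)^{1/4}\}.$$
Centering the slice indicators does not help once there are four slices, since their span still contains two functions with disjoint supports.

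### 5.2. The EM Guarantee Needs a Further Assumption

Take $f(y)=(y,|y|)^T$, with half of the responses equal to $1$ and half equal to $-1$. Let $a=(1,1)^T/\sqrt2$ and $b=(-1,1)^T/\sqrt2$. For fixed $\tau,\rho,\varepsilon>0$ and $t\in\{-1,0,1\}$, let $\theta^t$ have equal weights and
$$\Gamma_{1,2}=\tau(e_1,e_2)\pm\tfrac12(\rho e_3a^T+t\varepsilon e_4b^T).$$

**Proposition 5.1.** *The parameters $\theta^1$ and $\theta^{-1}$ give the same law of the data and different unordered pairs of subspaces.*

*Proof.* At $y=1$ we have $b^Tf=0$, so $t$ has no effect. At $y=-1$ we have $a^Tf=0$, so changing the sign of $t$ exchanges two equally likely means. The four subspaces are the graphs of the four distinct maps $(\pm\rho e_3a^T\pm\varepsilon e_4b^T)/(2\tau)$. ∎

Both parameters meet the conditions (C1)–(C5) of Theorem 4.1 in YZM, where we read (C3) as asking for a positive constant lower bound.

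- The Gram matrix is $I_2$ and $|f_i|=\sqrt2$, which gives (C1).
- Their matrix $B_w^*=(I+\Gamma_w\Gamma_w^T)^{-1}\Gamma_w$ has rank two and does not depend on $n$. Hence (C3) and (C5) hold for large $n$.
- Their signal strength is $\Omega=(\rho^2+\varepsilon^2)^{1/2}$, and $|\Gamma_w|^2=2\tau^2+\Omega^2/4$. Under their bound $|\Gamma_w|\le M_b$, we can thus attain any $\Omega$ below the largest possible value $2M_b$. This gives (C4) whenever its threshold is below $2M_b$.
- The starting point $\theta^0$ is within $O(\varepsilon)$ of both parameters, and at equal distances from them. This gives (C2) for small fixed $\varepsilon$.

Started at $\theta^0$, the EM iterates have the same law under $\theta^1$ and $\theta^{-1}$. They cannot converge to both pairs of subspaces, so (1) fails for one of them. Appendix D.1 of YZM bounds the separation at each observation from below by a fixed multiple of the average separation. That step fails here: half of the observations have separation $\sqrt2\,\varepsilon$, however large $\Omega$ is.

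## 6. Discussion

In model (2) with $d\ge2$, a well-conditioned Gram matrix does not ensure that the fitting functions are suitable. The overlap constant also matters, and it is zero or exponentially small for the standard choices. Our bounds concern the worst case. They do not conflict with good performance when the mean curves stay apart.

Three questions remain. We have not optimized the powers of $H$. We do not know which rates are attainable in polynomial time. For $K>2$ we prove only a lower bound, and we do not know whether the order $\sqrt K$ in its exponent is sharp.

---

Appendices A and B prove Theorem 4.1. There, $A\lesssim B$ and $A=O(B)$ mean $|A|\le H^CB$ for an absolute constant $C$. Appendices C and D prove Theorems 4.2 and 4.3. Appendix E collects ancillary lemmas.

## A. Proof of the Upper Bound in Theorem 4.1

We may assume $n\ge k$, since otherwise $r\gtrsim1$. Put $\delta=\sqrt{k/n}$. For a parameter $\theta$, define
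$$M=\pi_1\Gamma_1+\pi_2\Gamma_2,\quad G=\sqrt{\pi_1\pi_2}\,(\Gamma_1-\Gamma_2),\quad\gamma=\frac{\pi_2-\pi_1}{\sqrt{\pi_1\pi_2}},\quad x_i=Gf_i.$$
Relabeling the clusters changes $(G,\gamma)$ to $(-G,-\gamma)$, and $|\gamma|\ge2\alpha$. Direct calculation gives
$$m_1=Mf,\qquad m_2=(Mf)^{\otimes2}+x^{\otimes2},\qquad m_3=(Mf)^{\otimes3}+3\,\mathrm{sym}(Mf\otimes x^{\otimes2})+\gamma x^{\otimes3},\tag{5}$$
$$\Gamma_{1,2}=M+\tfrac12\big(\gamma\pm\sqrt{\gamma^2+4}\big)G,\qquad\pi_2-\pi_1=\gamma/\sqrt{\gamma^2+4}.\tag{6}$$

Let $E_J(\theta,\theta')=\sum_{j\le J}\|m_j(\theta)-m_j(\theta')\|_n$. For the true parameter, put $\theta_U=(\pi_1,P\Gamma_1,P\Gamma_2)$ and $\eta=\max_w|(I-P)\Gamma_w|$. The proof uses three lemmas.

**Lemma A.1.** *We have $\mathrm E\,E_2(\hat\theta,\theta)\lesssim\delta$. On the event $\eta\le1/(4H)$, we have $\mathrm E[E_3(\tilde\theta,\theta_U)\mid X_i,\,i\in I_1]\lesssim n^{-1/2}$.*

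**Lemma A.2.** *Let $\theta,\theta'$ have weights at least $1/H$ and matrices of norm $\lesssim1$, and let $\alpha=|\pi_1-\pi_2|$.*

*(a) $|M-M'|+\|x^{\otimes2}-x'^{\otimes2}\|_n+\sqrt\omega\,|G-G'|\,|G+G'|\lesssim E_2$.*

*(b) If $|G|\gtrsim1$, then for one labeling of $\theta'$,*
$$\max_w\big(|\Gamma_w-\Gamma_w'|+|\pi_w-\pi'_w|\big)\lesssim E_3+\big[(E_3/\sqrt\omega)\wedge(E_3/\alpha)^{1/3}\big].$$

**Lemma A.3.** *In Lemma A.2(b), suppose that all four matrices have rank one, norm $\gtrsim1$ and columns in a common plane. Then the loss between the two pairs of lines is $\lesssim E_3$.*

### A.1. Proof of the Upper Bound

Write $E=E_2(\hat\theta,\theta)$. Both $\hat M$ and $\hat G$ have columns in $U$. Lemma A.2(a) therefore gives $|(I-P)M|\lesssim E$.

Averaging $x_i^{\otimes2}-\hat x_i^{\otimes2}$ over $i$ gives $|GG^T-\hat G\hat G^T|\lesssim E$. Hence $|(I-P)G|^2\lesssim E$. Since $\max_\pm|G\pm\hat G|\ge|G|\gtrsim1$, we also have $|(I-P)G|\le\min_\pm|G\pm\hat G|\lesssim E/\sqrt\omega$. Thus
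$$\eta\lesssim E+\big[\sqrt E\wedge(E/\sqrt\omega)\big].\tag{7}$$

If $\eta>1/(4H)$, then $L\le1\lesssim\eta$. Otherwise $|P\Gamma_1-P\Gamma_2|\ge1/(2H)$, and Lemma A.2(b) applies to $(\theta_U,\tilde\theta)$. Together with Lemma E.2(a), it gives
$$L\lesssim\eta+E_3+\big[(E_3/\sqrt\omega)\wedge(E_3/\alpha)^{1/3}\big].$$
Take expectations, using Lemma A.1, (7) and concavity. Since $n^{-1/2}\le\delta\lesssim\sqrt\delta\wedge(\delta/\sqrt\omega)$, this yields (4).

For $d=1$ we sharpen (7). Write $\Gamma_wf_i=\beta_wg_{w,i}$ with $|\beta_w|=1$, and put $z_w=(I-P)\beta_w$. Apply $I-P$ to $M-\hat M$, and on the left to $xx^T-\hat x\hat x^T$. This gives
$$\|\pi_1z_1g_1+\pi_2z_2g_2\|_n\lesssim E,\qquad\big\|(z_1g_1-z_2g_2)|x|\big\|_n\lesssim E.$$
Since $|x_i|\lesssim1$, it follows that $|z_w|\,\|g_w|x|\|_n\lesssim E$ for both $w$. Moreover,
$$\|g_1|x|\|_n+\|g_2|x|\|_n\ge\||x|^2\|_n\ge|G|^2\gtrsim1.$$
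So one $z_w$ is $O(E)$. The first relation and $\|g_w\|_n\ge1/H$ give the same for the other. Hence $\eta\lesssim E$. Using Lemma A.3 in place of Lemma A.2(b), we get $L\lesssim E+E_3$ on the event $\eta\le1/(4H)$. Therefore $\mathrm EL\lesssim\delta$. ∎

### A.2. Proof of Lemma A.1

Let $\zeta_j=T_j(X)-m_j(\theta)$ and $h_j=m_j(\hat\theta)-m_j(\theta)$. The definition of $\hat\theta$ gives
$$V^2:=\sum_{j\le2}\|h_j\|_{(1)}^2\le2\sum_{j\le2}\langle\zeta_j,h_j\rangle_{(1)}.\tag{8}$$

Let $\mathcal F$ be the space of scalar sequences on $I_1$ given by polynomials of degree at most two in $f_i$. Its dimension is at most $(q+1)^2$. Equip it with the norm
$$N(\phi)=\delta\|\phi\|_{(1)}+\delta^2\max_{i\in I_1}|\phi_i|.$$
Let $\Xi$ be the supremum of $|\langle\phi,u^T\zeta_1\rangle_{(1)}|$ and $|\langle\phi,u^T\zeta_2u'\rangle_{(1)}|$ over $N(\phi)\le1$ and over vectors $u,u'$ of norm at most one supported on a common set of at most $4s$ coordinates.

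The variables $u^T\zeta_{1,i}$ and $u^T\zeta_{2,i}u'$ are centered, independent over $i$, and have sub-exponential norm $\lesssim1$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2), each fixed form exceeds $H^Ct$ with probability at most $2e^{-tk}$, for $t\ge1$.

For a fixed support, replacing the unit balls by $1/4$-nets loses at most a factor of four, by multilinearity. There are at most $e^{4k}$ supports to consider, each with at most $9^{(q+1)^2+8s}$ net points. A union bound gives $\mathrm E\,\Xi\lesssim1$.

The columns of $\Gamma_1,\Gamma_2,\hat\Gamma_1,\hat\Gamma_2$ span a space of dimension at most $4d$, supported on at most $4s$ coordinates. Expand $h_1$ and $h_2$ in an orthonormal basis of this space. There are $\lesssim1$ coefficient sequences. Each lies in $\mathcal F$ and has $N(\phi)\lesssim\delta V+\delta^2$. So (8) gives $V^2\lesssim\Xi(\delta V+\delta^2)$, and hence $V\lesssim(1+\Xi)\delta$. Lemma E.1 now gives the first claim.

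For the second claim, condition on the observations in $I_1$. The vectors $PX_i$, $i\in I_2$, follow (2) in $U$ with parameter $\theta_U$. This parameter is feasible in Step 3 when $\eta\le1/(4H)$. All candidate triples $(m_1,m_2,m_3)$ lie in one linear space of dimension $\lesssim1$, because $\dim U\le2d$.

As in (8), the least squares error is at most twice the norm of the projection of the noise onto this space. The noise is independent over $i$, with covariance of norm $\lesssim1$. The expected squared $\|\cdot\|_{(2)}$-norm of its projection is therefore $\lesssim1/n$. Lemma E.1 completes the proof. ∎

### A.3. Proof of Lemma A.2

(a) The first two terms are bounded using (5) and $\|Af\|_n=|A|$. For vectors,
$$|xx^T-x'x'^T|^2\ge\tfrac12|x-x'|^2|x+x'|^2.$$
Applying (3) to each pair of rows of two matrices $A,B$ gives
$$n^{-1}\sum_i|Af_i|^2|Bf_i|^2\ge\omega|A|^2|B|^2.$$
Take $A=G-G'$ and $B=G+G'$.

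(b) By (5) and part (a),
$$\|\gamma x^{\otimes3}-\gamma'x'^{\otimes3}\|_n\lesssim E_3.\tag{9}$$
Also $\|x^{\otimes3}\|_n\ge|G|^3\gtrsim1$. We obtain two bounds, possibly with different labelings.

First choose the labeling with $|G+G'|\ge|G|$. Part (a) gives $|G-G'|\lesssim E_3/\sqrt\omega$. Then (9) gives $|\gamma-\gamma'|\lesssim E_3+E_3/\sqrt\omega$.

Next choose a labeling with $\gamma\gamma'\ge0$. Since $x_i,x_i'=O(1)$,
$$\big||x_i|^3-|x_i'|^3\big|\lesssim\big||x_i|^2-|x_i'|^2\big|\le|x_i^{\otimes2}-x_i'^{\otimes2}|.$$
Thus $\|x^{\otimes3}\|_n-\|x'^{\otimes3}\|_n=O(E_3)$. By (9) and the reverse triangle inequality, $|\gamma-\gamma'|=\big||\gamma|-|\gamma'|\big|\lesssim E_3$. Using (9) again gives $\alpha\|x^{\otimes3}-x'^{\otimes3}\|_n\lesssim E_3$.

Real numbers satisfy $|u^3-v^3|\ge|u-v|^3/4$. Projecting onto the direction of $x_i-x_i'$ therefore gives $|x_i^{\otimes3}-x_i'^{\otimes3}|\ge|x_i-x_i'|^3/4$. Hence
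$$|G-G'|^3\le\big\||x-x'|^3\big\|_n\lesssim E_3/\alpha.$$

Use whichever labeling gives the smaller bound. The functions of $\gamma$ in (6) are Lipschitz, so the claim follows. ∎

### A.4. Proof of Lemma A.3

Let $E>0$ be any upper bound on $E_3$, and put $\Delta_i=\sum_{j\le3}|m_j(\theta)_i-m_j(\theta')_i|$. Suppose a sequence $g$ has $\|g\|_n\gtrsim1$ and $\max_i|g_i|\lesssim1$. By averaging, some index satisfies
$$|g_i|^2\ge\tfrac12\|g\|_n^2(1+\Delta_i^2/E^2).$$
At that index, $|g_i|\gtrsim1$ and $\Delta_i\lesssim E$. Write $y_w=\Gamma_wf_i$ and $y_w'=\Gamma'_wf_i$ at the index under consideration.

First take $g=x$. Apply Lemma A.2(b) at the resulting index, viewed as a design with $n=q=f_1=\omega=1$. After relabeling, $|y_w-y_w'|+|\pi_w-\pi_w'|\lesssim E$. One of the $y_w$, say $y_1$, has length $\gtrsim1$. Hence $\mathcal D(\mathcal S_1,\mathcal S_1')\lesssim E$.

Let $\ell$ be a unit linear functional on the plane that vanishes on $\mathcal S_1$. Then $\ell(y_1')=O(E)$ at every index.

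Now take $g=\Gamma_2f$. At the new index, the first two moments give
$$\ell(y_2-y_2')=O(E),\qquad\ell(y_2)y_2-\ell(y_2')y_2'=O(E).$$
It follows that $\ell(y_2)(y_2-y_2')=O(E)$. Therefore $\det(y_2,y_2')=\det(y_2,y_2'-y_2)=O(E)$.

If $|y_2'|\ge|y_2|/2$, this proves $\mathcal D(\mathcal S_2,\mathcal S_2')\lesssim E$. Otherwise $|y_2-y_2'|\gtrsim1$, so $\ell(y_2)=O(E)$ and $\mathcal D(\mathcal S_2,\mathcal S_1)\lesssim E$. The first moments then give $\|\ell(\Gamma_2'f)\|_n\lesssim E$. Hence $\mathcal D(\mathcal S_2',\mathcal S_1)\lesssim E$, and the triangle inequality finishes the proof. ∎

## B. Proof of the Lower Bound in Theorem 4.1

By (A2) and the standard Varshamov–Gilbert and volume bounds, there is a set $\mathcal Z$ of at least two unit vectors with $\log|\mathcal Z|\ge ck$ and pairwise distances at least $1/2$. Each vector has at most $s-d-1$ nonzero entries, none among the first $d+1$ coordinates.

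We use Fano's inequality in the following form (Tsybakov, 2009, Theorem 2.5). Suppose $N+1\ge3$ hypotheses are pairwise $2u$ apart, and each has Kullback–Leibler divergence at most $(\log N)/10$ from the first. Then the minimax risk is at least $cu$.

### B.1. The Case $d=1$

Fix a unit vector $a$. Take $\Gamma_1=(e_1+v)a^T$ and $\Gamma_2=e_2a^T$, with $v\in\{0\}\cup\varepsilon\mathcal Z$ and $\varepsilon\le1$. The pairwise losses are at least $c\varepsilon$. Even with the labels revealed, the divergence from $v=0$ is at most $n\varepsilon^2/2$. Choose $\varepsilon=c(1\wedge\sqrt{k/n})$. ∎

### B.2. The Case $d\ge2$

Let $a,b$ attain the minimum in (3). Let $V\in\mathbb R^{q\times d}$ have orthonormal columns whose span contains $a$ and $b$. For $0<\varepsilon\le1/H$ and $v\in\{0\}\cup\pm\varepsilon\mathcal Z$, put
$$D_v=e_{d+1}a^T+vb^T,\quad M=(e_1,\dots,e_d)V^T,\quad\Gamma_1=M+\pi_2D_v,\quad\Gamma_2=M-\pi_1D_v.$$
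These parameters lie in $\Theta_\alpha$. Their subspaces are the graphs of $\pi_2D_vV$ and $-\pi_1D_vV$.

By Lemma E.2(b), the loss between $v$ and $v'$ is $\gtrsim|v-v'|$. Exchanging the labels does not help, because row $d+1$ of the two maps then differs by a unit vector.

Let $\xi_i$ equal $\pi_2$ with probability $\pi_1$, and $-\pi_1$ otherwise. Then $X_i=Mf_i+\xi_iD_vf_i+Z_i$. For $v\ne0$, only the coordinates along $e_{d+1}$ and $v$ involve $\xi_i$. They are
$$(A_i\xi_i+Z,\ B_i\xi_i+Z'),\qquad A_i=a^Tf_i,\quad B_i=\varepsilon b^Tf_i,\quad|B_i|\le1,$$
with $Z,Z'$ independent standard normals. By Lemma E.3, the $\chi^2$ divergence of this pair from the product of its marginals is at most $A_i^2B_i^2/4$.

Let $Q_B$ be the law of $B\xi+Z'$. We have $\mathrm E\xi=0$ and $|\xi|\le1$. For odd $j\ge3$,
$$|\mathrm E\xi^j|=\pi_1\pi_2|\pi_2^{j-1}-\pi_1^{j-1}|\le\alpha/4.$$
Lemma E.4 therefore gives, for $|B|\le1$,
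$$\chi^2(Q_B\|Q_0)\le B^4,\qquad\chi^2(Q_{-B}\|Q_B)\le\alpha^2B^6.\tag{10}$$

*Direction error.* For one observation, the divergence between $v$ and $0$ is the mutual information of the pair plus $\mathrm{KL}(Q_{B_i}\|Q_0)$. Since $\mathrm{KL}\le\chi^2$,
$$\mathrm{KL}(\mathrm P_v\|\mathrm P_0)\le\sum_i(A_i^2B_i^2+B_i^4)\le n(\varepsilon^2\omega+H^2\varepsilon^4).$$
Fano's inequality applies to $\{0\}\cup\varepsilon\mathcal Z$ with
$$\varepsilon=cH^{-1}\big[1\wedge(k/(n\omega))^{1/2}\wedge(k/n)^{1/4}\big].$$

*Pairing error.* Compare $v$ with $-v$. Squared Hellinger distance is at most $\chi^2$ and is subadditive over independent observations. Pass from each joint law to the product of its marginals and use (10). The squared Hellinger distance between $\mathrm P_v$ and $\mathrm P_{-v}$ is then at most
$$3\sum_i\big(A_i^2B_i^2/2+\alpha^2B_i^6\big)\le3n(\varepsilon^2\omega+H^4\alpha^2\varepsilon^6).$$
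This is below $1/4$ for
$$\varepsilon=cH^{-1}\big[1\wedge(n\omega)^{-1/2}\wedge(n\alpha^2)^{-1/6}\big].$$
Le Cam's two-point inequality gives $R_\alpha\gtrsim\varepsilon$. The larger of the two lower bounds is $\gtrsim r$. ∎

## C. Proof of Theorem 4.2

Let $\|\cdot\|_\infty$ be the supremum norm on $[-1,1]$. Put
$$\vartheta_j=\frac{(2j-1)\pi}{4m},\qquad\kappa_m=\frac12\prod_{j=1}^m(2+2\cos\vartheta_j)^2.$$
Kneser's inequality (Kneser, 1934; Borwein & Erdélyi, 1995, Section 5.3) states that polynomials $g,h$ of degree at most $m$ satisfy
$$\|g\|_\infty\|h\|_\infty\le\kappa_m\|gh\|_\infty.\tag{11}$$
Its extremal pair is
$$g_m(y)=\prod_{j=1}^m\frac{y+\cos\vartheta_j}{1+\cos\vartheta_j},\qquad h_m(y)=g_m(-y).$$
The product $g_mh_m$ is $\pm1/\kappa_m$ times the Chebyshev polynomial of degree $2m$. Hence
$$\|g_m\|_\infty=\|h_m\|_\infty=1,\qquad\|g_mh_m\|_\infty=1/\kappa_m.\tag{12}$$
Cahill, Casazza & Daubechies (2016) use a similar pair of separated bumps to show exponential instability in phase retrieval.

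We have $\log(2\kappa_m)=4\sum_j\log(2\cos(\vartheta_j/2))$. The function $\log(2\cos(\vartheta/2))$ is smooth and concave on $[0,\pi/2]$, with integral $G_0$. The midpoint rule therefore gives $0\le\log(2\kappa_m)-8G_0m/\pi\le C/m$. Thus
$$\Lambda^m/4\le\kappa_m^2\le C\Lambda^m.\tag{13}$$

Let $h$ have degree at most $2m$. Markov's inequality $\|h'\|_\infty\le4m^2\|h\|_\infty$ shows that $|h|\ge\|h\|_\infty/2$ on some subinterval of length $1/(8m^2)$. By (A3),
$$\frac{\sqrt{c_0}}{2m}\|h\|_\infty\le\|h\|_n\le\|h\|_\infty.\tag{14}$$
Applying this to $a^Tf$ with $|a|=1$ gives the bound on $|f_i|$.

Now $\omega$ is the minimum of $\|gh\|_n^2/(\|g\|_n^2\|h\|_n^2)$ over nonzero $g,h\in\mathcal V$. So (11) and (14) give $\omega\ge c_0/(4m^2\kappa_m^2)$.

For the reverse bound, choose polynomials $\ell,\ell'$ of degree at most one and supremum norm one such that $g=\ell g_{m-1}$ and $h=\ell'h_{m-1}$ lie in $\mathcal V$. This is possible because $\mathcal V$ has codimension at most one. On any subinterval of length $1/(8m^2)$, each of $|\ell|,|\ell'|$ reaches $c/m^2$. Hence $\|g\|_\infty,\|h\|_\infty\ge c/m^2$, while $\|gh\|_\infty\le1/\kappa_{m-1}$. By (14), $\omega\le m^C/\kappa_{m-1}^2$.

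The bounds on $\omega$ now follow from (13). The formula for $R_0$ follows from Theorem 4.1. ∎

## D. Proof of Theorem 4.3

*The clusters.* Put $t=\lfloor\sqrt{K/2}\rfloor$ and $\rho=2m/\sqrt{c_0}$. To a point $(u,v)\in[-1,1]^2$, associate the cluster with mean curve
$$\rho\,g_m(y)(e_1+ue_3)+\rho\,h_m(y)(e_2+ve_4).$$
Its subspace is the graph of $\mathrm{diag}(u,v)$. By Lemma E.2(b), the distance between two such subspaces is at least a quarter of the distance between the points.

By (12) and (14), the empirical Gram matrix of $(\rho g_m,\rho h_m)$ has diagonal entries in $[1,\rho^2]$. Its off-diagonal entry is at most $\rho^2/\kappa_m\le1/2$ in absolute value for $m\ge m_0$. So the two nonzero singular values of each coefficient matrix lie in $[1/2,2\rho]$. The distance between two coefficient matrices is at least the distance between their points.

*The two models.* Let $\mathcal A_\pm$ be the set of $t$ points at which the Chebyshev polynomial of degree $t$ equals $\pm1/2$. The two defining polynomials differ only in their constant term. By Newton's identities, the uniform laws on $\mathcal A_+$ and $\mathcal A_-$ have the same moments of order less than $t$.

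The union $\mathcal A_+\cup\mathcal A_-$ is symmetric about zero. It consists of the points $\cos(j\pi/(3t))$ with $0<j<3t$ and $3\nmid j$. These points and the point $1$ are at least $1-\cos(\pi/(3t))\ge2/(9t^2)\ge4/(9K)$ apart.

The two models use the clusters indexed by
$$(\mathcal A_+\times\mathcal A_+)\cup(\mathcal A_-\times\mathcal A_-)\qquad\text{and}\qquad(\mathcal A_+\times\mathcal A_-)\cup(\mathcal A_-\times\mathcal A_+),$$
respectively. Add to both the points $(j/K,1)$ for $1\le j\le K-2t^2$. Properties 1 and 2 follow. The loss between the two models is at least $1/(9K)$.

*Their statistical distance.* The added clusters can be introduced by randomly replacing observations, in the same way under both models. This cannot increase total variation, so we omit them.

Only coordinates 3 and 4 depend on the cluster. In each model they are independent given a fair sign, and their marginals are the same in both models. Let $\psi(A)$ be the quantity of Lemma E.3 for the two laws of $Au+Z$, with $u$ uniform on $\mathcal A_+$ or on $\mathcal A_-$. For $|A|\le1$, Lemma E.4 gives
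$$\psi(A)\le e^{1/2}\sum_{j\ge t}A^{2j}/j!\le3A^{2t}.$$
For $|A|>1$ the same bound holds because $\psi\le1$.

By Lemma E.3, (12) and (13), the Kullback–Leibler divergence of either model from the common product of marginals is at most
$$\sum_i\psi(\rho g_m(Y_i))\,\psi(\rho h_m(Y_i))\le9n(\rho^2/\kappa_m)^{2t}\le9n(4\rho^4/\Lambda^m)^t.$$
For large enough $C$, this is at most $1/8$ under the stated bound on $n$. By Pinsker's inequality, the two models are then within total variation $1/2$. Le Cam's inequality gives a risk of at least $\frac1{9K}\cdot\frac14$. ∎

## E. Ancillary Lemmas

The first lemma is a standard rounding argument; see Bárány & Grinberg (1981).

**Lemma E.1.** *Under (A1), there is a partition $I_1\cup I_2$ of the indices with the following property. Let $h_i$ be a polynomial of degree at most three in $f_i$, with values in a Euclidean space and coefficients of norm $\lesssim1$. Then $\|h\|_n^2=\|h\|_{(l)}^2+O(1/n)$ for $l=1,2$.*

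*Proof.* Consider the vectors $z\in[0,1]^n$ with $\sum_iz_i\phi(f_i)=\frac12\sum_i\phi(f_i)$ for every monomial $\phi$ of degree at most six. They form a nonempty polytope with at most $(q+1)^6$ equality constraints. A vertex has at most that many fractional coordinates. Let $I_1$ be the set where this vertex equals one. Each monomial sum over $I_l$ is within $(q+1)^6H^6$ of half the full sum. Now expand $|h_i|^2$ in monomials. ∎

**Lemma E.2.** *(a) If $\Gamma,\Gamma'$ have rank $d$, the projections onto their column spaces satisfy $|P-P'|\le\sqrt2\,|\Gamma-\Gamma'|/\sigma_d(\Gamma)$.*

*(b) If linear maps $T,T'$ have operator norm at most $\lambda$, the projections onto their graphs satisfy $|P-P'|\ge|T-T'|/(1+\lambda^2)$.*

*Proof.* For (a), use $|P-P'|=\sqrt2\,|(I-P')P|$ and $(I-P')\Gamma=(I-P')(\Gamma-\Gamma')$. For (b), use
$$(-T',\,I)\,(P-P')\binom IT=T-T'.\qquad∎$$

**Lemma E.3.** *Let $J\in\{1,2\}$ have probabilities $\pi_1,\pi_2$. Given $J$, let two variables be independent with densities $u_J$ and $u'_J$. Put*
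$$\psi=\pi_1\pi_2\int\frac{(u_1-u_2)^2}{\pi_1u_1+\pi_2u_2},$$
*and define $\psi'$ likewise. The $\chi^2$ divergence of the joint law from the product of its marginals equals $\psi\psi'$. Moreover $\psi\le1$. If $u_1,u_2$ are unit-variance normal densities whose means differ by $A$, then $\psi\le A^2/2$.*

*Proof.* The joint density minus the product is $\pi_1\pi_2(u_1-u_2)\otimes(u_1'-u_2')$, which gives the identity. The variance of the posterior probability of $J=1$, given the first variable, is $\pi_1\pi_2\psi$. Hence $\psi\le1$. In the normal case,
$$\psi\le\int\frac{(u_1-u_2)^2}{u_1+u_2}\le2\int(\sqrt{u_1}-\sqrt{u_2})^2=4(1-e^{-A^2/8})\le A^2/2.\qquad∎$$

The last lemma is the usual moment expansion for Gaussian mixtures; see Wu & Yang (2020).

**Lemma E.4.** *Let $\varphi$ be the standard normal density. A finite signed measure $\nu$ on $[-1,1]$ satisfies*
$$\int\frac{(\nu*\varphi)^2}{\varphi}=\sum_{j\ge0}\frac1{j!}\Big(\int u^j\,d\nu\Big)^2.$$
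*If $\nu$ is a probability measure with mean zero, then $\nu*\varphi\ge e^{-1/2}\varphi$.*

*Proof.* The left side equals $\iint e^{uv}\,d\nu(u)\,d\nu(v)$; expand the exponential. For the second claim, apply Jensen's inequality to $(\nu*\varphi)(x)/\varphi(x)=\int e^{ux-u^2/2}\,d\nu(u)$. ∎
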